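# The Minimum Sample Number for Permutation Recovery with Sparse Signals: A Sharp Threshold Below the Compressed Sensing Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the model $Y=\Pi^\natural XB^\natural+W$, where $\Pi^\natural$ is an unknown permutation of $n$ rows, $X\in\mathbb R^{n\times p}$ is Gaussian, and each of the $m$ columns of $B^\natural$ is $k$-sparse. Estimating $B^\natural$ takes order $k\log(p/k)$ samples at constant signal-to-noise ratio (SNR). We show that recovering $\Pi^\natural$ can take far fewer, and we determine how many. For growing $k$, bounded SNR, well-conditioned $B^\natural$, and $m\cdot\mathsf{SNR}=(p/k)^{\alpha+o(1)}$ with $0<\alpha<1$, the threshold is

$$
n_\star=k\log\frac pk\cdot\min\Big\{\tau(\alpha)\frac{1+\mathsf{SNR}}{\mathsf{SNR}},\ \frac{2}{\log(1+\mathsf{SNR})}\Big\},
$$

where $\tau$ is explicit and decreases from $2$ to $0$. Above $n_\star$, every permutation can be recovered exactly. Below it, no estimator can guarantee a positive fraction of correct rows. For $p/k\le m\cdot\mathsf{SNR}\le p$, the threshold is $p/(m\cdot\mathsf{SNR}^2)$ up to logarithms, which can be polynomially smaller than $k$. The permutation is thus recoverable at sample numbers where no estimator of $B^\natural$ improves on the zero matrix. When $o(n)$ rows are displaced, a one-step estimator attains the first term of the minimum, with its exact constant, in polynomial time.

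## 1. Introduction

Record linkage and de-anonymization both ask which rows of two tables describe the same individual. A standard model is

$$
Y=\Pi^\natural XB^\natural+W,
$$

with observed tables $X\in\mathbb R^{n\times p}$ and $Y\in\mathbb R^{n\times m}$. In these applications the permutation $\Pi^\natural$ is the target, and the signal $B^\natural$ is a nuisance parameter.

Zhang and Li (2023) introduced the version with $k$-sparse columns, $m>1$ and $n\ll p$. They asked for the minimum sample number and SNR for permutation recovery, and for an efficient estimator that meets these limits. Their benchmark $n\gtrsim k\log p$ comes from requiring that $B^\natural$ be recovered as well, and their estimator works within logarithms of it. The limit for the permutation alone was left open. We determine it.

**Related Works.** For $m=1$, exact recovery needs an SNR polynomial in $n$ (Pananjady et al., 2018; Zhang and Li, 2021; Lufkin et al., 2024). In that setting the signal can be estimable when the matching is not (Gong et al., 2026). Multiple measurements bring the required SNR down to a constant (Dai et al., 2019; Zhang and Li, 2020).

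For an unknown orthogonal signal with $m=p$, Niu et al. (2026) give an efficient algorithm at sufficiently large constant correlation. They also show that exact recovery is information-theoretically possible at squared correlation of order $\max\{\log n/p,\sqrt{\log n/n}\}$. Wang and Hu (2026) find sharp thresholds for an unknown Gaussian law in dimension up to order $\sqrt{n\log n}$. These works show that matching can be easier than estimation for dense square signals. They do not treat sparse signals with $m\ll p$.

Two known thresholds enter our answer. One is the all-or-nothing threshold of sparse regression (Reeves et al., 2019). The other is a rescaling of the detection boundary of Ingster (1997) and Donoho and Jin (2004). That boundary also governs classification with rare and weak features (Donoho and Jin, 2009; Ingster et al., 2009). From this last literature we take the idea that a thresholded rule can predict well without identifying the useful features.

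Our **contributions** are the following.

- We find the sharp minimax sample number for arbitrary permutations (Theorem 1). The lower bound persists when only a slowly growing, known set of rows is shuffled (Theorem 2).
- We give a polynomial-time one-step estimator for general column-sparse signals (Theorem 3). When $o(n)$ rows are displaced, it is exactly optimal once $m$ is large enough. At $\mathsf{SNR}=1$, this holds for all $0.03\le\alpha<1$.
- We identify a range of $n$ in which every row can be re-identified although $B^\natural$ cannot be estimated better than by zero (Corollary 1).

The upper bounds rest on a reduction. Any method that learns a very weak predictor from *correctly paired* rows yields exact recovery of an *arbitrary* permutation. The lower bound needs more than the fact that one column carries vanishing information per row. Since there are polynomially many columns, we must find the polynomial rate at which this information vanishes.

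**Notations.** Constants $c,C>0$ may depend on the fixed parameters of a statement. We write $a\lesssim b$ for $a\le Cb$ and $a\ll b$ for $a/b\to0$. Rows $X_i,Y_i$ are treated as column vectors, and $\mathsf{srank}(B)=\|B\|_{\rm F}^2/\|B\|_{\rm op}^2$. "With high probability" means with probability tending to one.

**Organizations.** Section 2 states the problem and the threshold. Section 3 gives the lower bounds, and Section 4 gives the estimators. Section 5 evaluates the threshold numerically, and Section 6 concludes. The appendices contain the proofs.

## 2. Problem Formulation

We observe $X$ and

$$
Y_i=B^{\natural\top}X_{\pi^\natural(i)}+W_i,\qquad 1\le i\le n. \tag{1}
$$

The entries of $X$ and $W$ are independent, with laws $\mathsf N(0,1)$ and $\mathsf N(0,\sigma^2)$, where $\sigma>0$. Each column of the fixed matrix $B^\natural\in\mathbb R^{p\times m}$ has at most $k$ nonzero entries. We write $h$ for the number of rows displaced by $\pi^\natural$.

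Throughout, $p\to\infty$, $k\le p^{1-c_0}$ and $n,m\le p^{C_0}$ for fixed $c_0,C_0>0$. Put

$$
N=\frac pk,\qquad L=\log N,\qquad \mathsf{SNR}=\frac{\|B^\natural\|_{\rm F}^2}{m\sigma^2},\qquad \rho^2=\frac{\mathsf{SNR}}{1+\mathsf{SNR}}.
$$

Note that $\log(nmp)\lesssim L$. For fixed $\alpha\in[0,1)$, define

$$
\tau(\alpha)=\begin{cases}2(\sqrt{1+\alpha}-\sqrt\alpha)^2,&\alpha\le1/3,\\ 1-\alpha,&\alpha\ge1/3,\end{cases}
$$

$$
n_{\rm pool}=\frac{\tau(\alpha)kL}{\rho^2},\qquad n_{\rm sig}=\frac{2kL}{\log(1+\mathsf{SNR})},\qquad n_\star=\min\{n_{\rm pool},n_{\rm sig}\}. \tag{2}
$$

The number $n_{\rm sig}$ is the threshold for estimating one column. The number $n_{\rm pool}$ is the threshold for pooling weak evidence across columns.

For the minimax statements, let $\mathcal B$ be the class of matrices with $k$-sparse columns, the prescribed SNR, and $\|B\|_{\rm op}\le\sigma\log p$. The last condition is equivalent to $\mathsf{srank}(B)\ge m\cdot\mathsf{SNR}/\log^2p$. In all statements, $\varepsilon\in(0,1)$ is fixed.

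**Theorem 1.** *Suppose that $k\to\infty$, $\mathsf{SNR}=O(1)$, $m\cdot\mathsf{SNR}\ge\log^5p$, and $m\cdot\mathsf{SNR}=N^{\alpha+o(1)}$ with $\alpha\in[0,1)$.*

*(i) If $n\ge(1+\varepsilon)n_\star$, some estimator satisfies $\mathbb P(\widehat\pi=\pi^\natural)\to1$, uniformly over $B^\natural\in\mathcal B$ and all permutations $\pi^\natural$.*

*(ii) If $n\le(1-\varepsilon)n_\star$ and $n\to\infty$, then for every estimator there are $B^\natural\in\mathcal B$ and $\pi^\natural$ for which the expected fraction of correctly matched rows tends to zero.*

*If instead $\mathsf{SNR}=O(1)$ and $N\le m\cdot\mathsf{SNR}\le p$, the conclusion of (i) holds for $n\ge p\log^5p/(m\cdot\mathsf{SNR}^2)$, and that of (ii) holds for $1\ll n\ll p/(m\cdot\mathsf{SNR}^2)$.*

This theorem follows from Theorems 2 and 4 below.

## 3. Information Theoretic Lower Bounds

### 3.1. The minimum sample number $n$

We prove the lower bound for an easier problem, in which the first $n-h$ rows are known to be in place.

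**Theorem 2.** *Let $\mathsf{SNR}=O(1)$, $m\cdot\mathsf{SNR}\le p$, and $n\ge h\to\infty$. Assume one of the following:*

*(a) $k\to\infty$, $m\cdot\mathsf{SNR}\le N^{\alpha+o(1)}$, and $n\le(1-\varepsilon)n_\star$;*

*(b) $m\cdot\mathsf{SNR}\ge N$ and $n\ll p/(m\cdot\mathsf{SNR}^2)$.*

*Then, for every estimator, there are $B^\natural\in\mathcal B$ and a permutation $\pi^\natural$ of the last $h$ rows such that*

$$
\mathbb E\,\#\{i>n-h:\widehat\pi(i)=\pi^\natural(i)\}=o(h).
$$

The proof draws the columns of $B^\natural$ independently. When $n=ckL/\rho^2$ is below $n_{\rm sig}$, each column contributes at most $\rho^2N^{-\varphi(c)+o(1)}$ nats toward recognizing a new pair of rows. Here $\varphi$ is the inverse function of $\tau$. The total over $m$ columns vanishes if $c<\tau(\alpha)$.

### 3.2. The minimum SNR

Since the SNR may tend to zero, Theorem 1 can also be read as an SNR threshold. Suppose that $k\to\infty$, $n\gg kL$, and $mk/n=N^{\alpha+o(1)}$ with $0<\alpha<1$. The critical SNR for permutation recovery is then $(1+o(1))\tau(\alpha)kL/n$. By Corollary 1 below, nontrivial estimation of the signal needs at least $(2-o(1))kL/n$.

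## 4. Estimator Design

A *learner* maps a collection of row pairs to a matrix $A\in\mathbb R^{p\times m}$. We rescale its output to $\|A\|_{\rm F}=1$, unless it is zero. A proposed pair $(X_l,Y_i)$ then receives the score $X_l^\top AY_i$.

Our main learner is soft thresholding. Given the rows indexed by $J$, it forms $U=X_J^\top Y_J/\sqrt{|J|}$ and sets

$$
A_{aj}=\operatorname{sgn}(U_{aj})\Big(|U_{aj}|-t\,\frac{\|Y_{J,j}\|_2}{\sqrt{|J|}}\Big)_+. \tag{3}
$$

We use either $t=0$ or

$$
t_\alpha=\begin{cases}\sqrt{2(1+\alpha)L},&\alpha\le1/3,\\ 2\sqrt{(1-\alpha)L},&\alpha\ge1/3.\end{cases}
$$

Both estimators divide the row indices into $K$ blocks, where $K=K(\varepsilon)$ is a large constant. For a set $\mathcal K$ of blocks, let $J_{\mathcal K}$ be the set of indices outside those blocks.

> **Algorithm 1 (Cross-fitted one-step estimator).**
> 1. Assign each index to an independent, uniformly random block.
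> 2. For every set $\mathcal K$ of four blocks, compute $A_{\mathcal K}$ by applying (3) to the pairs $(X_u,Y_u)$, $u\in J_{\mathcal K}$.
> 3. Let $T_{il}$ be the minimum of $X_l^\top A_{\mathcal K}Y_i$ over the sets $\mathcal K$ that contain the blocks of $i$ and $l$.
> 4. Return a permutation maximizing $\sum_iT_{i,\pi(i)}$.

This takes $O_K(nmp+n^2m)$ operations and one linear assignment. The second estimator is exhaustive, but it needs no correctly placed rows.

> **Algorithm 2 (Cross-validated search).**
> 1. Fix blocks whose sizes differ by at most one.
> 2. For every permutation $\pi$ and every set $\mathcal K$ of three blocks, learn $A_{\mathcal K}(\pi)$ from the pairs $(X_{\pi(u)},Y_u)$, $u\in J_{\mathcal K}$.
> 3. Return a permutation maximizing $\min_{\mathcal K}\min_{i\notin J_{\mathcal K}}X_{\pi(i)}^\top A_{\mathcal K}(\pi)Y_i$.

**Design intuition.** On fresh rows, a true pair has mean score $\langle A,B^\natural\rangle$ and a false pair has mean zero. Both scores fluctuate on a scale of at most $(\sigma^2+\|B^\natural\|_{\rm op}^2)^{1/2}$. Define the effective rank

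$$
R=\frac{\|B^\natural\|_{\rm F}^2}{\sigma^2+\|B^\natural\|_{\rm op}^2}=\Big(\frac1{\mathsf{srank}(B^\natural)}+\frac1{m\cdot\mathsf{SNR}}\Big)^{-1}.
$$

The two kinds of pairs separate once the cosine of the angle between $A$ and $B^\natural$ is much larger than $\log n/\sqrt R$. When $R$ is large, $A$ may therefore be almost orthogonal to $B^\natural$.

### 4.1. Main results

#### 4.1.1. Results in recovering $\Pi^\natural$

The next two theorems apply to every signal with $k$-sparse columns, including those outside $\mathcal B$. Column norms may differ, supports may overlap, and nonzero entries may be arbitrarily small.

**Theorem 3.** *Put $n_h=(n-h)^2/n$ and assume $R\gg\log^2n$. Algorithm 1 returns $\pi^\natural$ with high probability in each of the following cases:*

*(a) $t=t_\alpha$, $R\ge N^{\alpha-o(1)}$, $n_h\gg\log p$, and $n_h\ge(1+\varepsilon)n_{\rm pool}$;*

*(b) $t=0$ and $n_h\gg p\log^2n/(\rho^2R)$.*

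**Theorem 4.** *Let $\pi^\natural$ be arbitrary and assume $R\gg\log^2n$. With a learner depending only on $(n,p,k,\mathsf{SNR},\alpha,\varepsilon)$, Algorithm 2 returns $\pi^\natural$ with high probability in each of the following cases:*

*(a) $k\to\infty$, $\mathsf{SNR}=O(1)$, $R\ge N^{\alpha-o(1)}$, and $n\ge(1+\varepsilon)n_\star$;*

*(b) $n\gg p\log^2n/(\rho^2R)$.*

Every matrix in $\mathcal B$ has $R\ge m\cdot\mathsf{SNR}/(1+\log^2p)$. Theorem 4 holds along every sequence of signals and permutations, so it gives the uniform positive statements of Theorem 1. Theorem 2 with $h=n$ gives the negative ones.

**Discussion.** Table 1 compares the guarantees. Already for $\alpha=0$, Theorem 3 removes the factor $k^2$ from the earlier stable-rank condition and the extra logarithms from the sample number. For $h=o(n)$ and $n_{\rm pool}\le n_{\rm sig}$, it matches Theorem 2 including the constant. For $h\le(1-c)n$, it is optimal up to a constant when $\alpha<1$, and up to logarithms when $m\cdot\mathsf{SNR}\ge N$.

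*Table 1. Main sufficient conditions for exact recovery. The last three rows also require $R\gg\log^2n$.*

| | Samples | Signal | Time |
|---|---|---|---|
| Zhang and Li (2023) | $n\gg k\log n\log^2(mnp)$, $h\le cn$ | $\mathsf{srank}\gg k^2\log^{2+\varepsilon}n$, $\mathsf{SNR}\ge c$ | polynomial |
| Theorem 3(a) | $n_h\ge(1+\varepsilon)n_{\rm pool}$ | $R\ge N^{\alpha-o(1)}$ | polynomial |
| Theorem 3(b) | $n_h\gg p\log^2n/(\rho^2R)$ | no further condition | polynomial |
| Theorem 4(a) | $n\ge(1+\varepsilon)n_\star$, any $h$ | $R\ge N^{\alpha-o(1)}$ | exhaustive |

Zhang and Li (2023) observed empirically that keeping very few entries per column works best. Our choice of $t$ is consistent with this. For $\alpha\le1/3$, rule (3) keeps on average at most $kN^{-\alpha}$ entries per column outside the support.

#### 4.1.2. Results in recovering $B^\natural$

**Corollary 1.** *Let $k\to\infty$, $\mathsf{SNR}=O(1)$, $m\cdot\mathsf{SNR}\le p$, and $n\le(1-\varepsilon)n_{\rm sig}$. Every estimator, even one that is given $\pi^\natural$, satisfies*

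$$
\sup_{B^\natural\in\mathcal B}\frac{\mathbb E\|\widehat B-B^\natural\|_{\rm F}^2}{\|B^\natural\|_{\rm F}^2}\ge1-o(1).
$$

This follows from the proof of Theorem 2. Between $(1+\varepsilon)n_{\rm pool}$ and $(1-\varepsilon)n_{\rm sig}$, the permutation is thus exactly recoverable while the zero matrix is an asymptotically minimax estimate of the signal.

### 4.2. Proof outline

**Stage I.** We reduce matching to learning. The rows that leak information about a false pair depend on the unknown permutation. They lie in boundedly many blocks, so one of the held-out sets contains them all. Taking the minimum over held-out sets lets us use that set without knowing it. Wang and Hu (2026) also use a max–min decoder, built from sample covariances of batches in low dimension.

**Stage II.** We show that (3) is a good enough learner above $n_{\rm pool}$. Gaussian tails determine its mean correlation with $B^\natural$. The Poincaré inequality controls the dependence among its entries.

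**Stage III.** Above $n_{\rm sig}$, a search over sparse directions gives a second learner.

## 5. Numerical Results

The following values of $n_\star/(kL)$ are evaluated from (2). They are asymptotic constants, and we report no simulations.

| | $\alpha=0$ | $0.1$ | $1/3$ | $0.5$ | $0.9$ | $\alpha$ at which $n_{\rm pool}=n_{\rm sig}$ |
|---|---|---|---|---|---|---|
| $\mathsf{SNR}=1$ | 2.89 | 2.15 | 1.33 | 1.00 | 0.20 | 0.027 |
| $\mathsf{SNR}=10$ | 0.83 | 0.83 | 0.73 | 0.55 | 0.11 | 0.254 |

## 6. Conclusion

The sample number for permutation recovery is the smaller of two quantities: the cost of learning one column, and the cost of pooling weak evidence from all columns. The second can be far below the compressed sensing limit.

Three questions remain open. We give no efficient estimator for $h=n$. We prove no hardness result between $n_{\rm sig}$ and $n_{\rm pool}$ when the former is smaller. Finally, for $m\cdot\mathsf{SNR}\ge p/k$, our bounds differ by logarithmic factors.

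## References

- O. E. Dai, D. Cullina, N. Kiyavash. Database alignment with Gaussian features. *AISTATS*, 2019.
- D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.
- D. Donoho, J. Jin. Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Phil. Trans. R. Soc. A*, 2009.
- S. Gong, Y. Wu, J. Xu. The broken-sample problem revisited II: Detecting hidden linear dependencies. arXiv:2611.29186, 2026.
- M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.
- Y. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. *Math. Methods Statist.*, 1997.
- Y. Ingster, C. Pouet, A. Tsybakov. Classification of sparse high-dimensional vectors. *Phil. Trans. R. Soc. A*, 2009.
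- A. Joseph, A. Barron. Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Trans. Inf. Theory*, 2012.
- L. Lufkin, Y. Wu, J. Xu. Sharp information-theoretic thresholds for shuffled linear regression. arXiv:2402.09693, 2024.
- X. Niu, T. Schramm, J. Xu. High-dimensional Procrustes matching via tree counts. arXiv:2607.08538, 2026.
- A. Pananjady, M. Wainwright, T. Courtade. Linear regression with shuffled data: Statistical and computational limits of permutation recovery. *IEEE Trans. Inf. Theory*, 2018.
- G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046, 2019.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press, 2019.
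- R. Wang, J. Hu. Matching Gaussian databases with unknown geometry: from database alignment to graph alignment. arXiv:2612.35029, 2026.
- H. Zhang, P. Li. Optimal estimator for unlabeled linear regression. *ICML*, 2020.
- H. Zhang, P. Li. Sparse recovery with shuffled labels: Statistical limits and practical estimators. *ISIT*, 2021.
- H. Zhang, P. Li. One-step estimator for permuted sparse recovery. *ICML*, 2023.

## A. Proofs of Theorem 2 and Corollary 1

In the appendices we set $\sigma=1$ and drop the superscript $\natural$.

### A.1. Notations

We use a signed version of the superposition-code prior of Joseph and Barron (2012). Take $k$ disjoint sections of $N_0=\lfloor N\rfloor$ coordinates. A random vector $b$ has one nonzero entry in each section, at a uniform position, with value $\pm\sqrt{\mathsf{SNR}/k}$ and a uniform sign. All these choices are independent. The columns of $B$ are independent copies of $b$.

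Since $m\cdot\mathsf{SNR}\le p$, Fact 4 gives $\mathbb E\|B\|_{\rm op}^2\lesssim\log p$. Hence $\mathbb P(B\in\mathcal B)\to1$.

For one column, put $y=(Xb+w)/\sqrt{1+\mathsf{SNR}}\in\mathbb R^n$. Let $I_n$ be the Kullback–Leibler divergence of the law of $(X,y)$ from the law under which all entries are independent standard Gaussians.

The increment $I_n-I_{n-1}$ is the conditional divergence of the last row given the others. By convexity, removing one conditioning row cannot increase it. The rows are exchangeable, so the increments are nondecreasing in $n$. Therefore

$$
I_n-I_{n-1}\le I_{n+1}-I_n\le\frac{I_{n'}}{n'-n}\qquad(n'>n). \tag{4}
$$

This use of increments follows the area argument of Reeves et al. (2019). For $0<c<2$, define

$$
\varphi(c)=\max_{0<\lambda\le1}\Big\{\lambda-\frac{c\lambda(1+\lambda)}2\Big\}=\begin{cases}1-c,&c\le2/3,\\ (2-c)^2/(8c),&c\ge2/3.\end{cases}
$$

This function is positive and strictly decreasing, and $\varphi(\tau(\alpha))=\alpha$ for $0<\alpha<1$.

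**Lemma 1.** *Let $\mathsf{SNR}=O(1)$.*

*(a) If $k\to\infty$, $n\le(1-\varepsilon)n_{\rm sig}$ and $n\rho^2\le ckL$ for a fixed $c\in(0,2)$, then $I_n\le kN^{-\varphi(c)+o(1)}$.*

*(b) If $n\rho^2\ll k$, then $I_n\lesssim n^2\rho^4/p$.*

### A.2. Proof of Theorem 2

Put $\Delta=m(I_n-I_{n-1})$. In case (a), take $n'=\lfloor(1-\varepsilon/2)n_\star\rfloor$ and $c=(1-\varepsilon/2)\tau(\alpha)$. Then $\varphi(c)>\alpha$ and $n'-n\gtrsim kL/\rho^2$. By (4) and Lemma 1(a),

$$
\Delta\le m\rho^2N^{-\varphi(c)+o(1)}\to0.
$$

In case (b) we have $n\rho^2\ll k$. Taking $n'=2n$ in (4) and using Lemma 1(b) gives $\Delta\lesssim mn\rho^4/p\to0$.

Let $\mathbb P_n$ be the law of $n$ correctly paired rows of $(X,Y)$ under the prior. Let $\mathbb Q$ be the law of one row with independent parts $\mathsf N(0,I_p)$ and $\mathsf N(0,(1+\mathsf{SNR})I_m)$. Given $X$, the columns of $Y$ are independent, so $D(\mathbb P_n\|\mathbb Q^{\otimes n})=mI_n$.

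The law $\mathbb P_{n-h}\otimes\mathbb Q^{\otimes h}$ is invariant under permutations of the last $h$ rows of $Y$. For each such permutation $\pi$, the divergence of the data from this law therefore equals

$$
D(\mathbb P_n\|\mathbb P_{n-h}\otimes\mathbb Q^{\otimes h})=m(I_n-I_{n-h})\le h\Delta.
$$

Take $\pi$ uniform, and let $F$ count the correct matches among the last $h$ rows. If the data are independent of $\pi$, expanding $(1+(e-1))^F$ gives

$$
\mathbb Ee^F\le\sum_{d=0}^h\binom hd(e-1)^d\frac{(h-d)!}{h!}\le e^{e-1}.
$$

The variational formula for divergence now gives $\mathbb EF\le h\Delta+e-1=o(h)$ in the true model. Conditioning on $B\in\mathcal B$ increases this expectation by at most a factor $1+o(1)$. Some pair $(B,\pi)$ is at or below the average. ∎

### A.3. Proof of Corollary 1

Take $n'=\lfloor(1-\varepsilon/2)n_{\rm sig}\rfloor$. Since $\rho^2\le\log(1+\mathsf{SNR})$, Lemma 1(a) applies with $c=2-\varepsilon$. By (4), $I_{n+1}-I_n=o(\rho^2)$.

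Let $\bar b$ be the posterior mean of $b$ from $n$ paired rows. Given these rows and $X_{n+1}$, the mean of $y_{n+1}$ is $\langle X_{n+1},\bar b\rangle/\sqrt{1+\mathsf{SNR}}$. A law with mean $a$ has divergence at least $a^2/2$ from $\mathsf N(0,1)$. Thus

$$
\mathbb E\|\bar b\|_2^2\le2(1+\mathsf{SNR})(I_{n+1}-I_n)=o(\mathsf{SNR}).
$$

The Bayes risk for $B$ is therefore $(1-o(1))m\cdot\mathsf{SNR}$. We may project any estimator onto the Frobenius ball of radius $\sqrt{m\cdot\mathsf{SNR}}$ without increasing its loss. The event $B\notin\mathcal B$ then contributes $o(m\cdot\mathsf{SNR})$ to the risk. ∎

### A.4. Proof of Lemma 1

*Part (a).* By convexity and symmetry, fixing all signs to be positive can only increase the divergence. Let $q$ be the standard Gaussian density on $\mathbb R^n$, and let $b'$ range over the $N_0^k$ candidates. Then

$$
I_n\le\mathbb E\log\Big(N_0^{-k}\sum_{b'}\frac{p(y\mid X,b')}{q(y)}\Big).
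$$

Condition on $b$, on its active columns $x_1,\dots,x_k$, and on $y$. The other columns of $X$ remain independent standard Gaussians. Suppose $b'$ agrees with $b$ in exactly the sections $S\subseteq[k]$. The conditional mean of its summand is then $\ell_S=p_S(y)/q(y)$, where $p_S$ is the density of

$$
\mathsf N\Big(\frac\rho{\sqrt k}\sum_{a\in S}x_a,\ (1-\theta_S)I\Big),\qquad\theta_S=\frac{\rho^2|S|}k.
$$

There are at most $N_0^{k-|S|}$ such candidates, and $\ell_\emptyset=1$. Jensen's inequality gives

$$
I_n\le\mathbb E\log\Big(1+\sum_{S\ne\emptyset}N_0^{-|S|}\ell_S\Big). \tag{5}
$$

Each row contributes $-\frac12\log(1-\theta_S)+\frac12(u^2-v^2)$ to $\log\ell_S$, where $u,v$ are standard Gaussians with correlation $\sqrt{1-\theta_S}$. The second term has the law of $\sqrt{\theta_S}\,gg'$ for independent standard Gaussians $g,g'$. Hence, for $0<\lambda\le1$,

$$
\mathbb E\ell_S^\lambda=(1-\theta_S)^{-n\lambda/2}(1-\lambda^2\theta_S)^{-n/2}\le(1-\theta_S)^{-n\lambda(1+\lambda)/2}.
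$$

We now use fractional moments, as in channel resolvability (Hayashi, 2006). For a family $\mathcal F$ of nonempty sets, subadditivity of $z\mapsto z^\lambda$ and Jensen's inequality give

$$
\mathbb E\log\Big(1+\sum_{S\in\mathcal F}N_0^{-|S|}\ell_S\Big)\le\frac1\lambda\log\Big(1+\sum_{S\in\mathcal F}N_0^{-\lambda|S|}(1-\theta_S)^{-n\lambda(1+\lambda)/2}\Big). \tag{6}
$$

Fix a small $\beta>0$. Since $\log(1+z+z')\le\log(1+z)+\log(1+z')$, we may split (5) at $|S|=\beta k$ and choose $\lambda$ separately for the two parts.

For $|S|\le\beta k$, we have $-n\log(1-\theta_S)\le cL|S|/(1-\beta)$. Choose the $\lambda$ that attains $\varphi(c)$. Each summand on the right of (6) is at most $(2N^{-\varphi(c)+C\beta})^{|S|}$. By the binomial theorem, this part is at most $(2k/\lambda)N^{-\varphi(c)+C\beta}$.

For $|S|>\beta k$, convexity gives

$$
-n\log(1-\theta_S)\le\frac{n|S|}k\log(1+\mathsf{SNR})\le2(1-\varepsilon)L|S|.
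$$

Choose $\lambda=\varepsilon$. Each summand is at most $(2N^{-\varepsilon^3})^{|S|}$, so this part is at most $\varepsilon^{-1}4^kN^{-\varepsilon^3\beta k}$. Since $k\to\infty$, this is smaller than every fixed negative power of $N$. As $\beta$ was arbitrary, (a) follows.

*Part (b).* Keep the random signs, and put $r=\langle b,b'\rangle/\mathsf{SNR}$ for independent draws $b,b'$. By Mehler's formula, the second moment of the likelihood ratio is $\mathbb E(1-\rho^2r)^{-n}$. Its logarithm bounds $I_n$. Since $\rho$ is bounded away from one, $-\log(1-\rho^2r)\le\rho^2r+C\rho^4r^2$. The Cauchy–Schwarz inequality gives

$$
2I_n\le\log\mathbb Ee^{2n\rho^2r}+\log\mathbb Ee^{ar^2},\qquad a=2Cn\rho^4=o(k).
$$

The variable $kr$ is a sum of $k$ independent terms, each equal to $\pm1$ with probability $1/(2N_0)$ and zero otherwise. The first logarithm is therefore at most $(k/N_0)(\cosh(2n\rho^2/k)-1)\lesssim n^2\rho^4/p$.

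Given the number $M$ of nonzero terms, $r$ is sub-Gaussian with variance proxy $M/k^2$. Thus

$$
\mathbb E[e^{ar^2}\mid M]\le(1-2aM/k^2)^{-1/2}\le e^{2aM/k^2}.
$$

As $M$ is binomial, the second logarithm is at most $(k/N_0)(e^{2a/k^2}-1)\lesssim n\rho^4/p$. ∎

## B. Proofs of Theorems 3 and 4

### B.1. Notations

Let $b_j$ be the $j$th column of $B$, and put

$$
\nu_j^2=1+\|b_j\|_2^2,\qquad V=\sum_j\nu_j^2=\frac{\|B\|_{\rm F}^2}{\rho^2},\qquad\Lambda=1+\|B\|_{\rm op}^2=\frac{\|B\|_{\rm F}^2}R.
$$

The *margin* of a matrix is $\gamma(A)=\langle A,B\rangle/(\sqrt\Lambda\|A\|_{\rm F})$, with $\gamma(0)=0$. We call a learned matrix *useful* if $\gamma(A)/\log n\to\infty$ in probability. Given finitely many useful matrices, there is a deterministic $\gamma\gg\log n$ such that all their margins are at least $\gamma$ with high probability.

*Unit* $l$ is the true pair $(X_l,Y_{\pi^{-1}(l)})$. The units are independent. For a fixed training set $J$, write

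$$
n_J=|J|,\qquad s=\#\{u\in J:\pi(u)=u\},\qquad\tilde n=s^2/n_J.
$$

The following lemmas are proved in B.4.

**Lemma 2.** *Let $A$ be fixed with $\|A\|_{\rm F}\le1$, and let $(x,y),(x',y')$ be independent units. For $u\ge1$, each of the events $|x^\top Ay-\langle A,B\rangle|\ge u\sqrt\Lambda$ and $|x^\top Ay'|\ge u\sqrt\Lambda$ has probability at most $2e^{-cu}$.*

In Lemmas 3–5 we assume $R\gg\log^2n$.

**Lemma 3.** *If $R\ge N^{\alpha-o(1)}$, $\tilde n\gg L$ and $\tilde n\ge(1+\varepsilon)n_{\rm pool}$, then (3) with $t=t_\alpha$ is useful.*

**Lemma 4.** *If $\tilde n\gg p\log^2n/(\rho^2R)$, then (3) with $t=0$ is useful.*

**Lemma 5.** *Suppose that $k\to\infty$ and that $\mathsf{SNR}$ stays in a compact subset of $(0,\infty)$. From $n_J\ge(1+\varepsilon)n_{\rm sig}$ correctly paired rows, some learner produces a useful matrix.*

### B.2. Proof of Theorem 3

In both cases $n-h\to\infty$; in case (b) this uses $R\le p$. With high probability, each block then contains at most $2(n-h)/K$ fixed points of $\pi$. Condition on such a partition.

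Every training set has $\tilde n\ge(1-8/K)^2n_h$. For large $K$, Lemma 3 (with $\varepsilon/2$) or Lemma 4 shows that all $A_{\mathcal K}$ are useful. Take $\gamma$ as in B.1 and put $\vartheta=\gamma\sqrt\Lambda/2$. The matrix $A_{\mathcal K}$ depends only on the units in $J_{\mathcal K}\cup\pi(J_{\mathcal K})$.

*True pairs.* Let $l=\pi(i)$. If $\mathcal K$ contains the blocks of $i$ and $l$, then $A_{\mathcal K}$ is independent of unit $l$. By Lemma 2, the score exceeds $\langle A_{\mathcal K},B\rangle-\vartheta$, except with probability $2e^{-c\gamma/2}$. When all margins are at least $\gamma$, these bounds give $T_{il}>\vartheta$.

*False pairs.* Let $l\ne\pi(i)$. Choose $\mathcal K$ containing the blocks of $i$, $\pi(i)$, $l$ and $\pi^{-1}(l)$. Then $A_{\mathcal K}$ is independent of the two distinct units $l$ and $\pi(i)$. By Lemma 2, $T_{il}\le X_l^\top A_{\mathcal K}Y_i<\vartheta$, except with probability $2e^{-c\gamma/2}$.

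The exceptional probabilities sum to at most $2K^4n^2e^{-c\gamma/2}=o(1)$. Each row of $T$ therefore has its unique maximum at $\pi(i)$ with high probability. ∎

### B.3. Proof of Theorem 4

**Stage I: choice of learner.** For the true permutation, each training set consists of at least $(1-3/K)n-3$ correct pairs. In case (b), use Lemma 4.

In case (a), use Lemma 3 if $n\ge(1+\varepsilon/2)n_{\rm pool}$. Otherwise,

$$
(1+\varepsilon)n_{\rm sig}\le n<(1+\varepsilon/2)n_{\rm pool}.
$$

Since $\tau\le2$ and $\log(1+\mathsf{SNR})/\rho^2\to1$ as $\mathsf{SNR}\to0$, this forces the SNR to be bounded below. We then use Lemma 5. In every case, all $A_{\mathcal K}(\pi)$ are useful for large $K$. Define $\gamma$ and $\vartheta$ as in B.2.

**Stage II: the true permutation.** Every held-out true pair is independent of its training set. By Lemma 2 and a union bound, the objective at $\pi$ exceeds $\vartheta$ with high probability.

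**Stage III: false permutations.** Fix $\pi'\ne\pi$, and suppose that $\varsigma=\pi^{-1}\pi'$ moves $d$ points. A cycle of length $\ell\ge2$ contains $\lfloor\ell/2\rfloor\ge\ell/3$ disjoint consecutive pairs. So there are at least $d/3$ moved indices $i$ whose pairs $\{i,\varsigma(i)\}$ are disjoint.

Each triple $\{\varsigma^{-1}(i),i,\varsigma(i)\}$ lies within some three blocks. Hence a single $\mathcal K$ contains the triples of at least $d/(3K^3)$ of these indices. This choice does not depend on the data.

The matrix $A_{\mathcal K}(\pi')$ depends only on the units in $\pi(J_{\mathcal K}\cup\varsigma(J_{\mathcal K}))$. The score of a selected index $i$ uses the units $\pi(i)$ and $\pi(\varsigma(i))$. These lie outside the training units and are disjoint for different selected indices. Given $A_{\mathcal K}(\pi')$, the selected scores are thus independent scores of false pairs.

By Lemma 2, the objective at $\pi'$ reaches $\vartheta$ with probability at most $(2e^{-c\gamma/2})^{d/(3K^3)}$. There are at most $n^d$ permutations with this value of $d$, and

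$$
\sum_{d\ge2}n^d(2e^{-c\gamma/2})^{d/(3K^3)}\to0
$$

because $\gamma\gg\log n$. ∎

### B.4. Supporting Lemmas

**Proof of Lemma 2.** Write $x^\top Ay=x^\top AB^\top x+x^\top Aw$. This is a Gaussian quadratic form with mean $\langle A,B\rangle$. Its matrix has squared Frobenius norm $\|AB^\top\|_{\rm F}^2+\|A\|_{\rm F}^2\le\Lambda$. The form $x^\top Ay'$ has mean zero and the same norm bound. Apply Fact 1. ∎

**Proof of Lemma 3.** The margin is scale invariant, so we work with the unnormalized matrix (3). Put $\mu^2=\tilde n\rho^2/k\ge(1+\varepsilon)\tau(\alpha)L$. Then

$$
kV\mu^2=\tilde n\|B\|_{\rm F}^2. \tag{7}
$$

For $(a,j)$ in the support of $B$, define

$$
x_{aj}=\frac{\sqrt{\tilde n}\,|B_{aj}|}{\nu_j},\qquad z_{aj}=\frac{\operatorname{sgn}(B_{aj})U_{aj}}{\nu_j}.
$$

Also put $\psi(x)=\exp(-(t-x)_+^2/2)$.

*Step 1: heavy entries.* Fix $\eta>0$ with $(1-\eta)(1+\varepsilon)\ge1+\varepsilon/2$, and put $x_0^2=(1-\eta)\mu^2$. Let $\mathcal H$ be the set of support entries with $x_{aj}\ge x_0$. By (7), the remaining entries have total energy at most $x_0^2kV/\tilde n=(1-\eta)\|B\|_{\rm F}^2$. Since $\psi$ is nondecreasing,

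$$
S:=\sum_{\mathcal H}B_{aj}^2\psi(x_{aj})\ge\eta\,\psi(x_0)\|B\|_{\rm F}^2. \tag{8}
$$

*Step 2: Gaussian approximation.* For a support entry, write $Y_{uj}=B_{aj}X_{\pi(u),a}+v_u$. The vector $v$ is independent of column $a$ of $X$, and its entries are independent with law $\mathsf N(0,\nu_j^2-B_{aj}^2)$. Hence

$$
z_{aj}=x_{aj}\frac{q_a}s+g_{aj}\frac{\|v_J\|_2}{\nu_j\sqrt{n_J}},\qquad q_a=\sum_{u\in J}X_{ua}X_{\pi(u),a},
$$

where $g_{aj}$ is exactly standard Gaussian.

Choose $\delta\to0$ with $\delta^2\tilde n\gg L$. Let $\mathcal E$ be the event that all $|g_{aj}|\le\sqrt{L/\delta}$ and that all the ratios

$$
\frac{q_a}s,\qquad\frac{\|Y_{J,j}\|_2}{\nu_j\sqrt{n_J}},\qquad\frac{\|v_J\|_2}{\sqrt{n_J(\nu_j^2-B_{aj}^2)}}
$$

lie in $[1-\delta,1+\delta]$. The form $q_a$ has mean $s$, and its matrix has Frobenius norm $\sqrt{n_J}$ and operator norm at most one. By Fact 1, each ratio fails with probability at most $2e^{-c\delta^2\tilde n}$. Thus $\mathbb P(\mathcal E^c)$ is smaller than every fixed negative power of $N$.

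Since $|B_{aj}|/\nu_j=x_{aj}/\sqrt{\tilde n}\le1$, on $\mathcal E$ we have

$$
|z_{aj}-x_{aj}-g_{aj}|\le\delta x_{aj}+|g_{aj}|\Big(\delta+\frac{x_{aj}}{\sqrt{\tilde n}}\Big)\le2\sqrt\delta\,(x_{aj}+\sqrt L). \tag{9}
$$

Put $t_\pm=(1\pm\delta)t$ and suppress the indices. We claim that there is $\kappa=N^{o(1)}$, with $\kappa\ge1$, such that

$$
\mathbb E(z-t_+)_+\ge x\psi(x)/\kappa,\qquad\mathbb P(z>t_+)\le\kappa\psi(x)\qquad\text{on }\mathcal H, \tag{10}
$$

and, on the whole support, with $\bar x=\max\{x,x_0\}$,

$$
\mathbb E[A_{aj}^2\mathbf 1_{\mathcal E}]\le\kappa\nu_j^2\bar x^2\psi(\bar x),\qquad\mathbb E[(-z-t_-)_+\mathbf 1_{\mathcal E}]\le N^{o(1)}e^{-t^2/2}. \tag{11}
$$

For $x\le2t$, both the error in (9) and $t_\pm-t$ are $o(\sqrt L)$. The claims then follow from the Gaussian tail estimate

$$
\mathbb P\big(g\ge u+o(\sqrt L)\big)=N^{o(1)}e^{-u_+^2/2},\qquad|u|\lesssim\sqrt L,
$$

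and its version with an extra factor $1+g^2$, since powers of $L$ are $N^{o(1)}$.

For $x\ge(1+c)t$ with any fixed $c>0$, we have $\psi(x)=1$, and $z-t_+\gtrsim x$ on $\mathcal E\cap\{g\ge0\}$. This gives (10) with constant $\kappa$. For every $x$, (9) gives $\mathbb E[z^2\mathbf 1_{\mathcal E}]\lesssim\bar x^2$ and $-z\le-g+2\sqrt{\delta L}$ on $\mathcal E$. These two bounds complete (11).

When $\alpha=0$, we have $x_0\ge\sqrt{1+\varepsilon/2}\,t$, so the last paragraph allows $\kappa$ to be constant.

*Step 3: the norm.* If $B_{aj}=0$, then $U_{aj}=g\|Y_{J,j}\|_2/\sqrt{n_J}$ for a standard Gaussian $g$ independent of $Y_{J,j}$. So $\mathbb EA_{aj}^2=\nu_j^2\,\mathbb E(|g|-t)_+^2\le\nu_j^2e^{-t^2/2}$. Summing over all entries and using (7), (8) and (11),

$$
\begin{aligned}
\mathbb E[\|A\|_{\rm F}^2\mathbf 1_{\mathcal E}]&\le\kappa\tilde nS+\kappa kVx_0^2\psi(x_0)+pVe^{-t^2/2}\\
&\lesssim\tilde n\big(\kappa S+N\|B\|_{\rm F}^2e^{-t^2/2}\big).
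\end{aligned} \tag{12}
$$

*Step 4: the correlation.* On $\mathcal E$ we have $\langle A,B\rangle\ge G-G'$, where

$$
G=\sum_{\mathcal H}|B_{aj}|\nu_j(z_{aj}-t_+)_+,\qquad G'=\sum_{\operatorname{supp}B}|B_{aj}|\nu_j(-z_{aj}-t_-)_+.
$$

By (10), $\mathbb EG\ge\sqrt{\tilde n}\,S/\kappa$. By (11), Cauchy–Schwarz and (7),

$$
\mathbb E[G'\mathbf 1_{\mathcal E}]\le N^{o(1)}e^{-t^2/2}\sqrt{\tilde n}\,\|B\|_{\rm F}^2.
$$

Since $t,x_0\gtrsim\sqrt L$, we have $\psi(x_0)\ge N^ce^{-t^2/2}$. By (8), the last display is $o(\mathbb EG)$.

It remains to bound the variance of $G$. Let $H_{aj}=B_{aj}$ if $(a,j)\in\mathcal H$ and $z_{aj}>t_+$, and let $H_{aj}=0$ otherwise. The derivatives of $G$ in $X_J$ and $Y_J$ are $Y_JH^\top/\sqrt{n_J}$ and $X_JH/\sqrt{n_J}$. The chain rule through $Y=\Pi XB+W$ and Fact 2 give

$$
\operatorname{Var}G\le\frac2{n_J}\,\mathbb E\big[\|Y_JH^\top\|_{\rm F}^2+\Lambda\|X_JH\|_{\rm F}^2\big].
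$$

Column $j$ of $H$ is supported on $\operatorname{supp}b_j$, which has size at most $k\le n_J$. Row $a$ is supported on $\mathcal H_a=\{j:(a,j)\in\mathcal H\}$. Therefore

$$
\operatorname{Var}G\le\frac2{n_J}\sum_{\mathcal H}B_{aj}^2\,\mathbb E\Big[\big(\|Y_{J,\mathcal H_a}\|_{\rm op}^2+\Lambda\|X_{J,\operatorname{supp}b_j}\|_{\rm op}^2\big)\mathbf 1\{z_{aj}>t_+\}\Big].
$$

The rows of $Y_{J,\mathcal H_a}$ are independent Gaussians. Their covariance has operator norm at most $\Lambda$ and trace

$$
\sum_{j\in\mathcal H_a}\nu_j^2\le\frac{\tilde n}{x_0^2}\sum_jB_{aj}^2\le n_J\Lambda.
$$

Fact 3 thus applies to both submatrices. Together with (10) and $n_J\gg L$, it gives $\operatorname{Var}G\lesssim\kappa\Lambda S$. By (8),

$$
\frac{\operatorname{Var}G}{(\mathbb EG)^2}\lesssim\frac{\kappa^3}{R\,\psi(x_0)}. \tag{13}
$$

*Step 5: the exponent.* Put $\Psi(x)=\min\{\psi(x),\ \psi(x)^2e^{t^2/2}/N\}$ and $x_*=\sqrt{\tau(\alpha)L}$. For $\alpha\le1/3$, both terms of $\Psi(x_*)$ equal $N^{-\alpha}$. For $\alpha\ge1/3$, they equal $N^{-(1-\alpha)/2}$ and $N^{-\alpha}$. Thus $\Psi(x_*)=N^{-\alpha}$ in both cases.

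If $\alpha>0$, then $t-x_*\gtrsim\sqrt L$ and $x_0-x_*\gtrsim\sqrt L$, so $\Psi(x_0)\ge N^{-\alpha+c}$. If $\alpha=0$, then $\Psi(x_0)=1$ and $\kappa=O(1)$. In either case,

$$
R\,\Psi(x_0)/\kappa^3\gg\log^2n.
$$

In particular (13) tends to zero, so $\langle A,B\rangle\ge\sqrt{\tilde n}\,S/(2\kappa)$ with high probability. Apply Markov's inequality to (12) and use (8). For any $\omega\to\infty$, with high probability,

$$
\gamma(A)^2\gtrsim\frac{S^2}{\omega\kappa^2\Lambda\,(\kappa S+N\|B\|_{\rm F}^2e^{-t^2/2})}\gtrsim\frac{R\,\Psi(x_0)}{\omega\kappa^3}.
$$

Taking $\omega\to\infty$ slowly enough proves the lemma. ∎

**Proof of Lemma 4.** Up to scaling, $A=X_J^\top Y_J$. The quadratic form $\langle A,B\rangle=\sum_{u\in J}X_u^\top BY_u$ has mean $s\|B\|_{\rm F}^2$. By Fact 1, its variance is at most $2n_J\Lambda\|B\|_{\rm F}^2$. Its relative variance is therefore at most $2/(\tilde nR)\to0$.

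Similarly, $\mathbb EA_{aj}=sB_{aj}$ and $\operatorname{Var}A_{aj}\le2n_J\nu_j^2$. Hence $\mathbb E\|A\|_{\rm F}^2\le s^2\|B\|_{\rm F}^2+2n_JpV$. For any $\omega\to\infty$, with high probability the margin is positive and

$$
\gamma(A)^2\ge\frac{R}{4\omega\,(1+2p/(\rho^2\tilde n))}.
$$

The right side is $\gg\log^2n$ if $\omega$ grows slowly enough. ∎

**Proof of Lemma 5.** Choose a constant $\eta>0$ so small that $\rho_0=\rho-4\eta$ is positive and

$$
-n_J\log(1-\rho_0^2)\ge(2+\varepsilon)kL.
$$

Let $\mathcal N$ be an $\eta$-net of the $k$-sparse unit vectors, with $\log|\mathcal N|\le k\log(3eN/\eta)=(1+o(1))kL$. For each $j$, let $u_j\in\mathcal N$ maximize the cosine between $X_Ju$ and $Y_{J,j}$. Call $j$ *kept* if this cosine is at least $\rho-3\eta$. Column $j$ of $A$ is $u_j\|Y_{J,j}\|_2/\sqrt{n_J}$ if $j$ is kept, and zero otherwise.

Since $\log m=o(kL)$, with high probability all the norms $\|Y_{J,j}\|_2/\sqrt{n_J}$ lie in $[\nu_j/2,2\nu_j]$. We work on this event.

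*Kept columns correlate with the signal.* Put $\zeta^2=(1-\rho_0^2)/e$ and $\xi=\zeta\eta/10$. Fix $j$ and $u\in\mathcal N$ with $\langle u,b_j\rangle\le\xi\nu_j$, and let $y=Y_{J,j}/\nu_j$. Then $X_Ju$ is a positive multiple of $z+\lambda y$, where $\lambda\le2\xi$ and $z$ is a standard Gaussian vector independent of $y$.

The cosine between $z+\lambda y$ and $y$ increases with $\lambda$. If $\|z\|_2\ge\zeta\sqrt{n_J}$, it is therefore at most

$$
\cos(z,y)+\frac{4\xi\|y\|_2}{\|z\|_2}<\cos(z,y)+\eta.
$$

By Fact 5, the cosine reaches $\rho-3\eta$ with probability at most $2(1-\rho_0^2)^{(n_J-1)/2}$. This is $o(1/(m|\mathcal N|))$. Thus, with high probability, every kept column satisfies $\langle u_j,b_j\rangle\ge\xi\nu_j$.

*Strong columns are kept.* If $\|b_j\|_2\ge(\rho-\eta)\nu_j$, some net point has population correlation at least $\rho-2\eta$ with column $j$ of $Y$. By Fact 1, $j$ is kept except with probability $Ce^{-cn_J}$. So all such columns are kept with high probability.

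Let $V'$ be the sum of $\nu_j^2$ over the kept columns. Then $\rho^2V=\|B\|_{\rm F}^2\le V'+(\rho-\eta)^2V$, so $V'\gtrsim V$. Finally, $\langle A,B\rangle\ge\xi V'/2$ and $\|A\|_{\rm F}^2\le4V'$. Hence $\gamma(A)^2\gtrsim V/\Lambda\ge R\gg\log^2n$. ∎

## C. Useful Facts

Below, $g$ is a standard Gaussian vector.

**Fact 1** (Hanson–Wright; Vershynin, 2018, Theorem 6.2.1). For a square matrix $M$, $\operatorname{Var}(g^\top Mg)\le2\|M\|_{\rm F}^2$ and

$$
\mathbb P(|g^\top Mg-\operatorname{tr}M|\ge u)\le2\exp\big(-c\min\{u^2/\|M\|_{\rm F}^2,\ u/\|M\|_{\rm op}\}\big).
$$

**Fact 2** (Gaussian Poincaré inequality). If $f$ is locally Lipschitz and square integrable, then $\operatorname{Var}f(g)\le\mathbb E\|\nabla f(g)\|_2^2$.

**Fact 3** (Wainwright, 2019, Theorem 6.1). Let $\Gamma$ have $n$ independent $\mathsf N(0,\Sigma)$ rows, with $\|\Sigma\|_{\rm op}\le\lambda$ and $\operatorname{tr}\Sigma\le n\lambda$. Then $\mathbb P(\|\Gamma\|_{\rm op}>(2+u)\sqrt{n\lambda})\le e^{-nu^2/2}$ for $u>0$. Integrating this tail gives, for every event $\mathcal F$,

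$$
\mathbb E[\|\Gamma\|_{\rm op}^2\mathbf 1_{\mathcal F}]\lesssim n\lambda\,(\mathbb P(\mathcal F)+e^{-n/2}).
$$

**Fact 4** (Matrix Chernoff; Tropp, 2015, Theorem 5.1.1). For independent vectors $b_j\in\mathbb R^p$ with $\|b_j\|_2^2\le a$,

$$
\mathbb E\Big\|\sum_jb_jb_j^\top\Big\|_{\rm op}\le2\Big\|\sum_j\mathbb Eb_jb_j^\top\Big\|_{\rm op}+a\log p.
$$

**Fact 5** (Spherical cap and $\chi^2$ lower tail). For $g\in\mathbb R^n$, a fixed $y\ne0$, and $r,\zeta\in(0,1)$,

$$
\mathbb P(\cos(g,y)\ge r)\le(1-r^2)^{(n-1)/2},\qquad\mathbb P(\|g\|_2\le\zeta\sqrt n)\le(e\zeta^2)^{n/2}.
$$
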